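# Dense Information-Gain Rewards Can Cost Nearly Quadratic Exploration in Meta-Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

DREAM (Liu et al., 2021) trains an exploration policy by rewarding each step with the information it gains about an encoding $z$ of the problem. One motivation for this reward is that it is dense. We determine how dense it can be made, over all encoders, when exploration consists of noisy binary probes that can be used in any order.

We construct a family, with exponentially many probes, that can be solved in $T$ steps. For every encoder, a successful explorer that earns a $\delta$ fraction of the available reward, and at least $\delta$ nats, at each step needs $\Omega(T^2/\log(T/\delta))$ steps. This is tight up to a factor of $\log T$ for $e^{-T}\le\delta\le T^{-7}$.

The same family forces $\Omega(T^2/\log T)$ steps on the optimizer of DREAM's exploration return with an exact decoder. This holds for any fixed discount below one, provided that the information in $z$ and the inverse step penalty are polynomial in $T$. Conversely, in every probing family, some encoder and penalty bring this optimizer within any fixed accuracy of the best $T$-step return in $O(T^2\log^3T)$ steps. Without noise, $O(T\log T)$ steps suffice.

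## 1 Introduction

An agent that meets a new problem must often take many steps before it learns anything that matters for its task. For example, a repair robot may read the noisy sensors of an unfamiliar machine, choose a calibration that fits the readings, and then run a long diagnostic whose meaning appears only at the end. Such behavior is much easier to learn if the intermediate steps are rewarded.

In meta-reinforcement learning (meta-RL), DREAM (Liu et al., 2021) supplies these rewards through an encoding $z$ of the problem ID $\mu$. Each exploration step earns its information gain about $z$, less a penalty $c$. Liu et al. prove consistency for long enough exploration, and argue that the density of this reward eases credit assignment.

A particular encoder can clearly give sparse rewards. If $z$ is the parity of several bits, only the last bit is rewarded. But adding the bits to $z$ repairs that example, which suggests that a better encoder might always give both dense rewards and efficient exploration.

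We show that observation noise rules this out. Suppose that many calibrations work, and that the sensor noise decides which one the robot finds. The encoder sees the machine but not the noise, so it cannot tell which diagnostic to reward. Either it spreads its reward over exponentially many diagnostics, or the robot takes enough readings to make its choice predictable. Predictability takes about $T^2$ readings, although $T$ steps solve the task.

Overall, we obtain nearly matching bounds for the probing families defined in Section 3. The table gives the worst-case number of steps needed to come within a small constant of the best $T$-step return, using the best encoder.

| Requirement on the explorer | Lower bound | Upper bound |
|---|---|---|
| Rewards are $\delta$-dense, for $e^{-T}\le\delta\le T^{-7}$ | $\Omega(T^2/\log\frac1\delta)$ | $O(T^2\log T/\log\frac1\delta)$ |
| Optimizes DREAM's return, with fixed discount $\gamma<1$ and with $I(z;\mu)$ and $1/c$ polynomial in $T$ | $\Omega(T^2/\log T)$ | $O(T^2\log^3T)$ |
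| The same, with noise-free probes | $\Omega(T)$ (trivial) | $O(T\log T)$ |

Section 4 gives the lower bounds and Section 5 the upper bounds. Complete proofs are in the appendices.

## 2 Related Work

End-to-end meta-RL learns exploration from task returns (Duan et al., 2016), whereas DREAM gives exploration its own reward. With unrestricted rewards, shaping by the optimal value function makes myopic behavior optimal (Ng et al., 1999). Our bounds measure what is lost when the reward must be an information gain about the problem.

Myopic information gain is well studied for a *given* target variable. There are approximation guarantees (Chen et al., 2015; Li et al., 2020) and counterexamples (Golovin et al., 2010), including one whose target is the optimal decision (Tuisov, 2026). Viteri et al. (2026) give examples in which exact maximizers of specific intrinsic objectives fail to gather useful evidence. Such examples leave open whether a different target would work. In contrast, our lower bounds cover all encoders, including stochastic ones designed with full knowledge of the family.

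Our techniques come from privacy, replicability and cryptography. The statistic in Lemma 2 is the fingerprinting statistic (Bun et al., 2014), in the Beta-prior form of Steinke & Ullman (2017). Quadratic costs for replicably estimating many coins appear in Bun et al. (2023) and Hopkins et al. (2024). Our upper bounds use random thresholds (Impagliazzo et al., 2022) and short lists of possible outputs (Dixon et al., 2023). Lemma 3 uses the conditioning argument of correlation rounding (Raghavendra & Tan, 2012), and resembles presampling for random oracles (Unruh, 2007).

The replicability literature imposes replicability as a requirement. Here we show that dense information-gain rewards force a weak form of it, and we construct encoders that nearly attain the resulting limit.

## 3 Preliminaries

**Probing families.** A probing family consists of:

- a finite set of problems $\mu$, with a prior;
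- a finite set of binary probes, whose outcome probabilities depend on $\mu$;
- a finite set of decisions $d$, with task rewards $R(\mu,d)\in[0,1]$.

Given $\mu$, all uses of the probes are independent. An *explorer* $\pi$ repeatedly chooses a probe or stops, possibly at random, and produces a trajectory $\tau$. As in the bandit example of Liu et al. (Section 5.2), only probe outcomes are informative during exploration. Exploitation is a single decision, so the explorer's *return* is
$$V(\pi)=\mathbb E\big[\max_d\mathbb E[R(\mu,d)\mid\tau]\big].$$
Acting on a decoded $z$ instead of on $\tau$ cannot increase this. Let $V_T^*$ be the best return with at most $T$ probes. Every probe is always available, so sparse rewards cannot be blamed on navigation.

**The exploration reward.** An *encoder* is any channel $F(z\mid\mu)$. Write $\mathcal I=I(z;\mu)$, in nats. With an exact decoder, DREAM's expected reward for probe $a$ after history $h$ is $g(h,a)-c$. Here the *gain*
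$$g(h,a)=I(z;o\mid h)$$
is the mutual information between $z$ and the outcome $o$ of $a$, under the posterior at $h$. If $g_t$ is the gain at step $t$, the chain rule gives
$$\mathbb E\sum_tg_t=I(z;\tau)\le\mathcal I.\tag{1}$$

**Density and optimality.** An explorer is *$\delta$-dense* for an encoder if every probe it takes has gain at least $\delta(1+\mathcal I)$. This normalization counts rewards as sparse if they are tiny either in absolute terms or relative to the total available.

An explorer is *$(\gamma,c,K)$-optimal* if it takes at most $K$ probes and, subject to that limit, maximizes the expected $\gamma$-discounted sum of $g_t-c$ from every history it reaches. DREAM's Q-learning updates aim at this objective. The case $\gamma=0$ is myopic exploration.

## 4 The Limits of Dense Exploration Rewards

We first describe the hard family (Section 4.1). We then state the lower bounds (Section 4.2) and extend the density bound to DREAM's Gaussian decoder (Section 4.3).

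### 4.1 A Family with Many Good Keys

Let $T=2n$ with $n\ge2$. A problem in the family $\mathcal F_T$ has three parts.

1. *Coins.* The means $\theta_1,\dots,\theta_n$ are independent and uniform on a fine grid in $[-1,1]$, fixed in Lemma 1. A *key* $w\in\{\pm1\}^n$ is *valid* if $\langle w,\theta\rangle\ge n/4$.
2. *Answer.* The answer $y\in\{\pm1\}$ is uniform and independent of $\theta$. The task reward is $1$ for guessing $y$ and $0$ otherwise.
3. *Shares.* Each key has $n$ shares in $\{\pm1\}$. They are uniform if the key is invalid, and uniform subject to having product $y$ if it is valid. Given $(\theta,y)$, different keys have independent shares.

A probe either flips coin $i$, returning $\pm1$ with mean $\theta_i$, or reads one share of one key.

The family is easy to explore. Flip each coin once, use the outcomes as a key, and multiply its shares. The terms of $\langle w,\theta\rangle$ are independent, lie in $[-1,1]$, and have mean $\mathbb E\theta_i^2\ge0.3$. Hoeffding's inequality therefore gives
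$$V_T^*\ge1-e^{-n/800}.$$
By Fano's inequality, maximizing the *undiscounted* objective $I(y;\tau)$ over $T$ steps also gives a return tending to $1$. The difficulty lies in when the reward arrives.

### 4.2 Lower Bounds for Every Encoder

For a budget $K$, define
$$\kappa=33K^2\exp\Big(-\frac{T^2}{5120K}\Big).$$

**Proposition 1.** *On $\mathcal F_T$, take any encoder and any explorer with at most $K$ probes and return at least $3/4$.*

*(a) If $\kappa\le1$, then with probability at least $1/3$ the explorer takes $T/2-1$ probes whose gains sum to at most $8\kappa(1+\mathcal I)$.*

*(b) If the explorer is $\delta$-dense, then*
$$K\ge\frac{T^2}{5120\ln(264\,T^4/\delta)}.$$

In particular, when $K=O(T)$, a constant fraction of the budget goes to steps that together earn only $e^{-\Omega(T)}(1+\mathcal I)$, with probability at least $1/3$.

Intuitively, a key that looks valid after $K$ flips has correlation $\Omega(n)$ with the *noise* in those flips. A key that is predictable from $\mu$ has correlation $O(\sqrt K)$ with it. So for $K\ll n^2$, two runs on the same problem almost never use the same good key. If their shares carried noticeable information about $z$, repeated runs would collect more than $\mathcal I$ in total.

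An explorer that plans ahead might accept unrewarded steps to reach a later reward. The next result shows that it must plan over nearly the whole episode.

**Proposition 2.** *On $\mathcal F_T$, for every encoder, $\gamma\in[0,1]$, $c\in(0,1]$ and $K\ge T/2$, every $(\gamma,c,K)$-optimal explorer satisfies*
$$V(\pi)\le\frac12+\kappa+\frac{1+\mathcal I}{2c}\big(\kappa+\gamma^{T/2-1}\big).$$
*Hence, with $\Lambda=\ln(T(1+\mathcal I)/c)$, a return of $3/4$ requires*
$$K=\Omega(T^2/\Lambda)\qquad\text{or}\qquad\frac1{1-\gamma}=\Omega(T/\Lambda).$$

### 4.3 The Gaussian Decoder

In practice, DREAM rewards reductions in the squared error of predicting an embedding $f(\mu)\in\mathbb R^d$. With the best predictor, the expected reward before the penalty is
$$g^{\rm sq}(h,a)=\mathbb E\big[\|\mathbb E[f\mid h,o]-\mathbb E[f\mid h]\|^2\bigm| h\big].$$
The total available is $s^2=\mathbb E\|f-\mathbb Ef\|^2$. The same trade-off holds, in every dimension and at every scale.

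**Proposition 3.** *On $\mathcal F_T$, let $f$ be any nonconstant embedding and let $\delta\in(0,1]$. Suppose that an explorer has at most $K$ probes, has return at least $3/4$, and only takes probes with $g^{\rm sq}\ge\delta s^2$. Then $K=\Omega(T^2/\log(T/\delta))$.*

## 5 Encoders That Nearly Attain the Limits

In this section the probing family is arbitrary, $T\ge2$ and $\epsilon\in(0,1/2]$. No bound depends on the number of problems or probes. The encoders are built from an optimal $T$-probe explorer, so these are existence results.

### 5.1 An Exploration Length for Every Discount

**Proposition 4.** *(a) There are an encoder with $\mathcal I=O(\log(T/\epsilon))$, a penalty $c=\epsilon^4/(16T^2\ln^2(T/\epsilon))$ and a length*
$$K_0=O\big(T^2\log^3(T/\epsilon)/\epsilon^5\big)$$
*such that, for all $\gamma\in[0,1]$ and $K\ge K_0$, every $(\gamma,c,K)$-optimal explorer has return at least $V_T^*-5\epsilon$.*

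*(b) If every probe outcome is determined by $\mu$, the same holds with $\mathcal I\le\ln2$, $c=\epsilon/(32T(1+\ln T))$ and $K_0=O(T\log T/\epsilon^2)$.*

The encoder in (a) replaces each noisy outcome of the optimal explorer by a comparison with a fixed threshold. This assigns one path to each problem. The encoder then reveals a short hash of one node on the path, chosen with probability inversely proportional to the margin of its comparison. Close comparisons need more samples, and they receive more reward.

For $\gamma=0$, an optimal explorer only takes probes with gain at least $c$. So for fixed $\epsilon$, density $\Omega(1/(T^2\log^3T))$ is always attainable.

Little more is possible. By (1), a $\delta$-dense explorer takes at most $1/\delta$ probes in expectation. If its return on $\mathcal F_T$ is at least $7/8$, then cutting it off at $\lceil8/\delta\rceil$ probes leaves a return of at least $3/4$. Proposition 1(b) then gives $\delta=O(\log T/T^2)$.

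### 5.2 Trading Density for Length

**Proposition 5.** *For every $L\in[1,T]$, there are an encoder and a $\delta$-dense explorer with return at least $V_T^*-5\epsilon$ and at most $K$ probes, where*
$$K=\Big\lceil\frac{18T^2\ln(4T^3/\epsilon)}{\epsilon L}\Big\rceil,\qquad\delta=\frac{2(\epsilon/K)^2}{1+(T/\epsilon)\,e^{4L}\ln(1+K/\epsilon)}.$$

Here the encoder covers both branches of every comparison with margin $O(L/T)$, so the explorer need not resolve those comparisons.

Fix $\epsilon$ and let $T$ be large. For a target density $\delta_0\in[e^{-T},T^{-7}]$, take $L=\frac1{28}\ln(1/\delta_0)$. Then $\delta\ge\delta_0^{1/7}T^{-6}\ge\delta_0$ and $K=O(T^2\log T/\log(1/\delta_0))$. This is within a factor $O(\log T)$ of Proposition 1(b).

## 6 Conclusion

With noisy binary probes, no choice of encoder guarantees both dense information-gain rewards and efficient exploration. In the worst case, the exploration length times the logarithm of the inverse density is $T^2$, up to logarithmic factors, for densities between $e^{-T}$ and $T^{-7}$. The nearly quadratic cost disappears when the probes are noise-free.

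The lower bounds are asymptotic and use exponentially many probes, so they make no prediction about the benchmarks of Liu et al. The upper bounds assume an exact decoder, let exploitation read the trajectory, and use encoders that DREAM's bottleneck need not select. We leave open whether such encoders can be learned, and whether the logarithmic gaps can be closed.

## A Analysis of the Lower Bounds

With fewer than $n$ probes, the trajectory is independent of $y$ and the return is $1/2$. Also, $\kappa\le1$ implies $K\le T^2$. In Sections A.1 and A.2 we therefore assume $n\le K\le T^2$. Put
$$\eta=\exp(-n^2/(128K)),\qquad\text{so that}\qquad\kappa=33K^2\eta^{1/10}.$$

### A.1 The Coins

Suppose that coin $i$ has been flipped $N_i$ times, with outcomes summing to $S_i$. Define $\hat\theta_i=S_i/(N_i+2)$. Since $S_i-N_i\hat\theta_i=2\hat\theta_i$, every key $w$ satisfies
$$Z(w):=\sum_iw_i(S_i-N_i\theta_i)=2\langle w,\hat\theta\rangle-\sum_iw_iN_i(\theta_i-\hat\theta_i).\tag{2}$$

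The grid consists of the midpoints of a partition of $[-1,1]$ into equal intervals. We choose it fine enough that $\mathbb E\theta_i^2\ge0.3$ and the following lemma holds.

**Lemma 1.** *For every sufficiently fine grid, every $K\in[n,T^2]$, every record of at most $K$ flips and every key $w$, each of the events*
$$\sum_iw_i(\theta_i-\hat\theta_i)\ge n/8,\qquad\sum_iw_iN_i(\theta_i-\hat\theta_i)\ge n/8$$
*has probability at most $2\eta$ given the record.*

*Proof.* First let the prior be uniform on $[-1,1]^n$. The posterior is then a product with means $\hat\theta_i$.

As in Elder (2016), imagine flipping coin $i$ forever. Its posterior means form a martingale that converges to $\theta_i$. After $k$ flips, the next outcome $X$ moves the mean by $(X-\hat\theta_i)/(k+3)$, which lies in an interval of length $2/(k+3)$. By Hoeffding's lemma, $\theta_i-\hat\theta_i$ is subgaussian given the record, with variance proxy
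$$\sum_{k\ge N_i}(k+3)^{-2}\le1/(N_i+2).$$
The two sums therefore have proxies at most $n/2\le K$ and $\sum_iN_i\le K$. So each event has probability at most $\eta$.

As the grid is refined, its posterior converges weakly to this one. The events are closed, and there are finitely many choices of $K$, record and key. Hence all the bounds hold with $2\eta$ on a fine enough grid. ∎

### A.2 Real and Faked Runs

Fix an explorer with at most $K$ probes, viewed as a rule that gives a distribution over actions at each history.

A run *touches* a key when it reads one of its shares. It *marks* the key if $\langle w,\hat\theta\rangle\ge n/8$ at the first touch. Let $\sigma$ be the first step that touches a marked key. Let $\zeta$ be the first step that requests the $n$-th distinct share of a marked key. Either may be infinite, and $\zeta\ge\sigma+n-1$.

A *real run* is a run of the explorer that is cut off before step $\zeta$ is answered. A *faked run* is the same, except that shares of marked keys are read from a private table of independent uniform bits. We write $\mathbb E'$ for expectations over a faked run.

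A collection of runs on one problem is *clean* if:

1. no run touches a valid key without marking it; and
2. no key marked by one run is touched by another.

**Lemma 2.** *Take $k$ runs that are independent given $\mu$, each real or faked. The probability that they are not clean is at most $k(k+1)K\eta$. Changing which runs are faked changes their joint law by at most this amount in total variation.*

*Proof.* Consider also a *null* family, in which all shares are uniform and independent of $(\theta,y)$.

Fix $(\theta,y)$ and a clean collection of transcripts. Its probability is the product of the action probabilities, the flip probabilities and the probability of the shares that were read. A marked key is read by only one run, at fewer than $n$ distinct shares. These shares are uniform in either family, whether the run is real or faked. Every other touched key is invalid, so its shares are uniform in either family, and all runs read them from the true table.

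Thus each clean outcome has the same probability in all variants. It remains to bound the probability of an unclean outcome for real runs in the null family.

In that family, the posterior of $\theta$ given one run's history depends only on its flips. Consider a first touch of a key $w$, and evaluate $Z(w)$ on the run's flips so far.

- If $w$ is unmarked and valid, the first event of Lemma 1 occurs.
- If $w$ is marked and $Z(w)\le n/8$, the second event occurs, by (2).

Over all runs and steps, these cases have total probability at most $2kK\eta$.

Now condition on $\mu$ and on a different run, and let $w$ be one of the at most $K$ keys that this other run touches. Along the first run, $Z(w)$ is a martingale with at most $K$ increments, each in an interval of length $2$. By the maximal Azuma–Hoeffding inequality, it ever exceeds $n/8$ with probability at most $\eta$. Summing over ordered pairs of runs and over keys gives $k(k-1)K\eta$.

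If none of these events occurs, the collection is clean. ∎

Let $g'_t$ be the mutual information between $z$ and the $t$-th outcome of a faked run, given its history and its $t$-th probe. At a marked key, $g'_t=0$. At any other step, $g'_t$ is the ordinary gain given the probes actually performed, because the private bits do not affect the posterior of $(\mu,z)$.

**Lemma 3.** *Let $\omega_t\in[0,1]$ be a function of the history before step $t$ and the probe at step $t$, equal to zero unless that probe is answered in the cut-off run. Then, for every encoder,*
$$\Big|\mathbb E\sum_t\omega_tg_t-\mathbb E'\sum_t\omega_tg_t'\Big|\le\kappa(1+\mathcal I).$$

*Proof.* Let $J=\lceil\eta^{-2/5}\rceil$. Draw $J$ pairs of runs, each with one real and one faked run, independently of each other and of $z$ given $\mu$. Together they carry at most $\mathcal I$ nats about $z$. By the chain rule, some pair $(H,H')$ satisfies
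$$I(z;H,H'\mid\Xi)\le\mathcal I/J,$$
where $\Xi$ denotes the earlier pairs.

By Pinsker's inequality, redrawing $z$ from its law given $\Xi$ alone changes the law of $(z,\Xi,H)$ by at most $\sqrt{\mathcal I/(2J)}$ in total variation. The same holds for $(z,\Xi,H')$. By Lemma 2 with $k\le2J-1$, the laws of $(\Xi,H)$ and $(\Xi,H')$ differ by at most $4J^2K\eta$. Hence the laws of $(z,H)$ and $(z,H')$ differ by at most
$$\sqrt{2\mathcal I/J}+4J^2K\eta\le\xi:=17K(1+\mathcal I)\eta^{1/5}.$$

We claim that $|\mathbb E\,\omega_tg_t-\mathbb E'\omega_tg'_t|\le8\sqrt\xi$ for each $t$. Gains are at most $\ln2$, so assume $\xi\le1$.

Each of the two expectations is a difference of two weighted conditional entropies of the form
$$\inf_q\mathbb E[-\omega_t\ln q(o_t\mid X)].$$
Here $X$ is the history and the probe, without $z$ in one term and with $z$ in the other. Replacing $q$ by $(q+\xi)/(1+2\xi)$ raises the loss by at most $2\xi$ and confines it to $[0,\ln(2+1/\xi)]$. So each entropy differs between the two laws by at most
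$$2\xi+\xi\ln(2+1/\xi)\le4\sqrt\xi.$$
This proves the claim. Summing over $t$ gives $8K\sqrt\xi\le\kappa(1+\mathcal I)$. ∎

Finally, we relate the return to $\zeta$. For fixed $\theta$, a full trajectory that does not read all shares of any valid key is equally likely under $y=1$ and $y=-1$. Reading all shares of a valid key requires either $\zeta<\infty$ or an unclean real run. Lemma 2 with $k=1$ therefore gives
$$V(\pi)\le\tfrac12+\tfrac12\Pr(\zeta<\infty)+K\eta.\tag{3}$$

### A.3 Proof of Proposition 1

(a) Since $\kappa\le1$ and $K\ge2$, we have $2K\eta\le1/33$. By (3), $\Pr(\zeta<\infty)\ge1/2-1/33$.

Let $\omega_t$ indicate that $t<\zeta$ and that step $t$ touches a marked key. Then $\omega_tg'_t=0$, so Lemma 3 gives $\mathbb E\sum_t\omega_tg_t\le\kappa(1+\mathcal I)$. By Markov's inequality,
$$\Pr\Big(\zeta<\infty\text{ and }\sum_t\omega_tg_t\le8\kappa(1+\mathcal I)\Big)\ge\frac12-\frac1{33}-\frac18>\frac13.\tag{4}$$
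When $\zeta<\infty$, at least $n-1$ steps have $\omega_t=1$.

(b) We have $\delta\le8\kappa$. This follows from (a) if $\kappa\le1$, and from $\delta\le\ln2$ otherwise. For $K\le T^2$, it gives $\delta\le264T^4\exp(-T^2/(5120K))$, which rearranges to the claim. For $K>T^2$ the claim is immediate. ∎

### A.4 Proof of Proposition 2

Assume $\kappa\le1$, since the bound is otherwise trivial. For the steps taken with $\sigma\le t<\zeta$, let $\omega_t=\gamma^{t-\sigma}$, with $0^0=1$. For all other steps let $\omega_t=0$. Let $C\in[0,K]$ be the sum of $\omega_t$ over steps that do not touch a marked key.

Consider this deviation at step $\sigma$. Continue as a faked run, performing only the probes that are not faked. After each faked step, stop with probability $1-\gamma$.

The deviation respects the budget. For a probe performed at simulated time $t$, the discount and the survival probability multiply to $\gamma^{t-\sigma}$. Real and faked runs agree until step $\sigma$ is answered. So optimality at that step gives
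$$\mathbb E\sum_{t\ge\sigma}\gamma^{t-\sigma}(g_t-c)\ge\mathbb E'\sum_t\omega_tg_t'-c\,\mathbb E'C.$$

Step $\sigma$ costs $c$ and is not counted in $C$. By (1), the steps from $\zeta$ onward contribute at most $\gamma^{n-1}\mathcal I$. The left side is therefore at most
$$\mathbb E\sum_t\omega_tg_t-c\,\mathbb EC-c\Pr(\sigma<\infty)+\gamma^{n-1}\mathcal I.$$

Lemma 2 with $k=1$ gives $|\mathbb EC-\mathbb E'C|\le2K^2\eta$. Combining this with Lemma 3,
$$\Pr(\sigma<\infty)\le\frac{1+\mathcal I}{c}(\kappa+\gamma^{n-1})+2K^2\eta.$$
The stated bound follows from (3), since $\sigma\le\zeta$ and $K^2\eta+K\eta\le\kappa$.

A return of $3/4$ then forces $\max(\kappa,\gamma^{n-1})\ge c/(8(1+\mathcal I))$. Taking logarithms, and using $\gamma\le e^{-(1-\gamma)}$, gives the two alternatives. ∎

### A.5 Proof of Proposition 3

It suffices to show that $\delta\le168\kappa$, so assume $\kappa\le1$. Use the encoder $z=f(\mu)/s+\mathcal N(0,I_d)$, which has $\mathcal I\le1/2$. By (4), with probability at least $1/3$ we have $\sigma<\infty$ and $g_\sigma\le12\kappa$.

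Let $h$ be the history before step $\sigma$, and let $s_h^2$ be the total variance of $f$ given $h$. The law of total variance gives $\mathbb E[s_h^2;\sigma<\infty]\le s^2$. So with probability at least $1/6$, we have both $g_\sigma\le12\kappa$ and $s_h^2\le6s^2$.

The outcome $o$ at step $\sigma$ is a fair sign given $h$. Hence $g^{\rm sq}=\|\mathbb E[of\mid h]\|^2$. Let $u$ be the unit vector in the direction of $\mathbb E[of\mid h]$. By the Cauchy–Schwarz and Pinsker inequalities,
$$\frac{g^{\rm sq}}{s^2}=\operatorname{Cov}(o,\langle u,z\rangle\mid h)^2\le\Big(1+\frac{s_h^2}{s^2}\Big)\,\mathbb E\big[\mathbb E[o\mid z,h]^2\bigm|h\big]\le7\cdot2g_\sigma\le168\kappa.$$
This proves the claim. ∎

## B Analysis of the Upper Bounds

We now write outcomes as $0$ and $1$. An optimal $T$-probe explorer may be taken to be a deterministic, complete binary tree of depth $T$. At an internal node $v$, its probe returns $1$ with probability $p_v(\mu)$. Outcome $1$ leads to the child $v^+$, and outcome $0$ to $v^-$. Each leaf $\ell$ has a decision $d(\ell)$.

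### B.1 Proof of Proposition 4

**Two facts about optimal explorers.** First, if a $(\gamma,c,K)$-optimal explorer stops before using $K$ probes, then every gain at its final history is at most $c$. Otherwise one more probe would be better.

Second, let $N$ be its number of probes. Let $A_t\ge0$ be its expected optimal value before step $t$, counted as zero once it has stopped. The Bellman equation gives
$$\mathbb E[(g_t-c)\mathbf 1_{t\le N}]=A_t-\gamma A_{t+1}\ge A_t-A_{t+1}.$$
Summing over $t$ and using (1) gives $c\,\mathbb EN\le\mathcal I$. So if $K\ge\mathcal I/(c\epsilon)$, then with probability at least $1-\epsilon$ the explorer ends at a history where all gains are at most $c$.

**(a) The encoder.** Draw thresholds $U_0,\dots,U_{T-1}$ independently and uniformly from $[0,1]$. They assign to each $\mu$ a path $v_0,\dots,v_T$ from the root. Put $x_t=p_{v_t}(\mu)-U_t$, and move to $v_t^+$ exactly when $x_t>0$. Given $\mu$, the leaf $v_T$ has the same law as the optimal explorer's leaf.

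Let $W=2T\ln(T/\epsilon)/\epsilon$, so that $c=\epsilon^2/(4W^2)$. Call $\mu$ *regular* if $\sum_t1/|x_t|\le W$.

Each $x_t$ has density at most $1$ on $[-1,1]$. Thus some $|x_t|$ is below $\epsilon/T$ with probability at most $2\epsilon$. The sum of $1/|x_t|$ over the remaining indices has mean at most $\epsilon W$. So $\mu$ is irregular with probability at most $3\epsilon$, and we can fix thresholds for which
$$\mathbb E[\mathbf 1_{\rm regular}\,R(\mu,d(v_T))]\ge V_T^*-3\epsilon.\tag{5}$$

Let $B=\lceil1/c\rceil$. The encoder draws a uniformly random function $\phi$ from the nodes to $\{1,\dots,B\}$. For regular $\mu$ and each $t$, it outputs $(\phi,t,\phi(v_{t+1}))$ with probability $1/(W|x_t|)$. In all other cases it outputs $(\phi,\bot)$. Since $\phi$ is independent of $\mu$, we have $\mathcal I\le\ln(1+TB)$. This gives the stated $K_0$.

**Small gains determine the leaf.** Fix a history at which all gains are at most $c$, and work under its posterior. Let $m(v)$ be the probability that $\mu$ is regular and its path visits $v$. For an internal node $v$ at depth $t$, put
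$$m_\pm=m(v^\pm),\qquad u_\pm=\mathbb E\big[\mathbf 1\{\mu\text{ regular},\ v_{t+1}=v^\pm\}/|x_t|\big]\ge m_\pm.$$
With $b=cW$, we claim that
$$m_+m_-\le2b(u_++u_-).\tag{6}$$
This is clear if $\min(m_+,m_-)<b$, so assume $u_\pm\ge m_\pm\ge b$.

Let $o$ be the outcome of the probe at $v$. Put $\bar p=\mathbb Ep_v$ and $\bar x=\bar p-U_t$. Let $E_\pm$ be the event that $z$ has the form $(\phi,t,\phi(v^\pm))$.

A problem whose path misses $v^\pm$ produces $E_\pm$ only through a hash collision, which has probability $1/B\le b/W$. Therefore
$$W\Pr(E_\pm)\le u_\pm+b\le2u_\pm,\qquad\big|W\operatorname{Cov}(\mathbf 1_{E_\pm},o)-e_\pm\big|\le b,$$
where $e_\pm=\pm m_\pm-\bar xu_\pm$. By the Cauchy–Schwarz and Pinsker inequalities,
$$\operatorname{Cov}(\mathbf 1_{E_\pm},o)^2\le\Pr(E_\pm)\,\mathbb E(\mathbb E[o\mid z]-\bar p)^2\le\Pr(E_\pm)\,c/2.$$
Hence $|e_\pm|\le b+\sqrt{bu_\pm}\le2\sqrt{bu_\pm}$. Eliminating $\bar x$,
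$$2\sqrt{m_+m_-u_+u_-}\le m_+u_-+m_-u_+=u_-e_+-u_+e_-\le2\sqrt{bu_+u_-}\,(\sqrt{u_+}+\sqrt{u_-}).$$
Dividing by $2\sqrt{u_+u_-}$ and squaring proves (6).

By regularity, the sum of $u_++u_-$ over all internal nodes is at most $W$. Let $m_0$ be the mass of the root and $m^*$ the largest mass of a leaf. Then
$$(m_0-m^*)^2\le m_0^2-\sum_\ell m(\ell)^2=2\sum_vm(v^+)m(v^-)\le4bW=\epsilon^2.$$

So the decision of the heaviest leaf has posterior reward at least $\mathbb E[\mathbf 1_{\rm regular}R(\mu,d(v_T))]-\epsilon$. Average this over final histories, losing a further $\epsilon$ for those that exhaust the budget. With (5), this proves (a).

**(b) Noise-free probes.** Now $\mu$ determines the optimal explorer's path $v_0,\dots,v_T$. Let $z=(\phi,t,\phi(v_t))$, where $t$ is uniform on $\{1,\dots,T\}$ and $\phi$ assigns independent uniform signs to the nodes. Then $\mathcal I\le\ln2$.

Fix a history at which all gains are at most $c$. Starting from the root, always move to the child of larger posterior mass, and call the result the heavy path. Its masses satisfy $m_0=1$ and $m_j/2\le m_{j+1}\le m_j$.

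Let $E$ be the event that the probe at the $j$-th heavy node returns the outcome leading off the heavy path. Then $\Pr(E)\ge m_j-m_{j+1}$, and $E$ excludes all later heavy nodes. Applying Pinsker's inequality and averaging over $\phi$ and $t$,
$$c\ge\frac{\Pr(E)}{2T}\sum_{t=1}^T\sum_v\big(\Pr(v_t=v\mid E)-\Pr(v_t=v)\big)^2\ge\frac{m_j-m_{j+1}}{2T}\sum_{t>j}m_t^2.$$
If $\Pr(E)=0$, the outer inequality is trivial.

Let $D$ be the last index with $m_D\ge1/4$. For $j<D$, we get $m_j-m_{j+1}\le32cT/(D-j)$. Summing over $j$ gives $1-m_D\le32cT(1+\ln T)=\epsilon$.

If $D<T$, then $m_{D+1}\ge(1-\epsilon)/2\ge1/4$, a contradiction. So one leaf has mass at least $1-\epsilon$. Averaging over final histories as before gives a return of at least $V_T^*-2\epsilon$. ∎

### B.2 Proof of Proposition 5

Put
$$\beta=L/T,\quad\lambda=\ln(4T^3/\epsilon),\quad Q=\lceil\lambda/\beta^2\rceil,\quad\rho_k=\sqrt{\lambda/k},\quad\alpha=\epsilon/K.$$
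Then $\rho_Q\le\beta$ and $\alpha\le\beta$. Draw uniform thresholds $U_t$ as before.

**A slow walk.** At a node $v$ of depth $t$, imagine $Q$ uses of its probe, with running means $\bar X_k$. The *ideal walk* moves to $v^+$ when $\bar X_Q>U_t$. Given $\mu$, this has probability exactly $p_v(\mu)$. So the decision at the ideal walk's leaf earns $V_T^*$.

The *slow walk* stops sampling at the first $k$ with $|\bar X_k-U_t|>2\rho_k$, or at $k=Q$. It moves to $v^+$ when $\bar X_k>U_t$.

Call a step *good* if $|\bar X_k-p_v|\le\rho_k$ for all $k\le Q$. At a good step the two walks agree. By Hoeffding's inequality, some step is bad with probability at most $2QTe^{-2\lambda}\le\epsilon$.

A good step takes more than $k$ samples only if $|p_v-U_t|\le3\rho_k$. So the expected number of samples at a step, counted only when it is good, is at most
$$1+\sum_{1\le k<Q}6\rho_k\le18\lambda/\beta.$$
By Markov's inequality, with probability at least $1-2\epsilon$ all steps are good and the slow walk finishes within $K$ samples.

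**The encoder.** Let $\tilde p_v=\alpha\lfloor p_v/\alpha\rfloor$. Define a subtree $\mathcal T(\mu)$ that contains the root. For each of its internal nodes $v$, at depth $t$, include $v^+$ if $\tilde p_v\ge U_t-2\beta$, and include $v^-$ if $\tilde p_v\le U_t+2\beta$. Good steps stay in $\mathcal T(\mu)$.

A node has two children with probability at most $4\beta$. The expected number of internal nodes is therefore at most $T(1+4\beta)^T\le Te^{4L}$. By Markov's inequality, we can fix thresholds with both of the following properties.

- The mean number of internal nodes, over $\mu$, is at most $Te^{4L}/\epsilon$.
- The slow walk earns at least $V_T^*-3\epsilon$, counting only runs that stay in $\mathcal T(\mu)$ and finish within $K$ samples.

Let $z$ list $\tilde p_v$ for the internal nodes of $\mathcal T(\mu)$ in breadth-first order. This list determines the subtree, and the possible lists form a prefix-free code over at most $1+1/\alpha$ symbols. Hence
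$$\mathcal I=H(z)\le(T/\epsilon)\,e^{4L}\ln(1+K/\epsilon).$$

**The dense explorer.** Simulate the slow walk for at most $K$ samples. Perform a requested probe if its gain at the current history $h$ is at least $2\alpha^2$. Otherwise, draw its outcome privately with mean $\bar p=\mathbb E[p_v\mid h]$. This explorer is $\delta$-dense by construction.

When $v\in\mathcal T(\mu)$, the encoding determines $p_v$ to within $\alpha$. So at a skipped probe, Pinsker's inequality gives
$$\mathbb E\big[\mathbf 1_{v\in\mathcal T(\mu)}|p_v-\bar p|\bigm|h\big]\le\alpha+\mathbb E\big[|\mathbb E[p_v\mid z,h]-\bar p|\bigm|h\big]\le2\alpha.$$
The private draws do not alter the posterior at $h$, so this also holds given the explorer's whole internal state.

Couple the explorer with the slow walk on the same $\mu$, maximally at each sample. The probability that they first disagree at a node of $\mathcal T(\mu)$ is at most $2\alpha K=2\epsilon$. The decision at the simulated leaf therefore earns at least $V_T^*-5\epsilon$. The best decision given the explorer's trajectory earns at least as much. ∎
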